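# The statistical cost of decomposability in graphical Gaussian model determination

Claude

*Autonomous unpublished manuscript*

## Summary

Bayesian determination of graphical Gaussian models is often confined to decomposable graphs, although the graphs of spatial statistics are far from decomposable. We find what this restriction costs. Suppose that $p$ variables are Markov with respect to an unknown planar graph, and that their covariance matrix has condition number at most $\kappa$, where $2\le\kappa\le\infty$. We show that a hyper inverse Wishart model supported on decomposable graphs alone attains the minimax risk, up to constant factors in the risk and in the sample size, for every $p$, $\kappa$ and sample size. The prior is calibrated on half of the data and penalises the total size of the cliques. The result holds for prediction under Kullback–Leibler loss, using averaged posterior predictive densities, and for estimation under Bhattacharyya loss, using a tempered posterior. The proof identifies the minimax rate, including its dependence on $\kappa$. The result extends to graphs excluding a fixed complete minor, and holds for each such graph separately, up to relabelling, if degrees are bounded and no vertex is isolated. For arbitrary graphs of bounded degree, with bounded eigenvalues, we characterise the error of the best decomposable approximation with a given clique size. On lattices of dimension three or more, reporting a single decomposable model with cliques no larger than the sample size can inflate the minimax risk by a power of $p$.

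*Some key words:* Bayesian model averaging; Condition number; Hyper inverse Wishart distribution; Junction tree; Minimax risk; Model misspecification; Planar graph.

## 1. Decomposable models for non-decomposable data

### 1·1. *Introduction*

We study inference about a Gaussian vector whose conditional independence graph is unknown and not decomposable, by methods that entertain only decomposable graphs. Such methods have explicit marginal likelihoods (Dawid & Lauritzen, 1993), and Giudici & Green (1999) showed how to move between their models by local computations. In their third example, Giudici & Green simulated data on a square lattice, to see how well a mixture of decomposable models can stand in for a truth outside the model space. Our aim is to answer that question in general.

Earlier theory concerns the graph that is selected. Fitch et al. (2014), for fixed dimension $p$, and Niu et al. (2021), for $p=O(n^\alpha)$ with $\alpha<1/3$ and under conditions on the partial correlations, show that the posterior from $n$ observations concentrates on minimal triangulations of the true graph. Lee & Cao (2021) allow larger $p$ when the truth is decomposable. Rates for estimating sparse precision matrices are known under bounds on the eigenvalues (Rothman et al., 2008; Cai et al., 2016). For a known graph, Devroye et al. (2020) give the rate in total variation, which is informative once $n$ exceeds the number of parameters.

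These results do not say whether accuracy is lost by restricting to decomposable graphs. One might expect a large loss. Every triangulation of a square lattice has a clique of more than $\surd p$ vertices, so with fewer observations than this no decomposable model containing the truth can be fitted by maximum likelihood.

Our main result, Theorem 4, is that in two dimensions only constant factors are lost. For an unknown planar graph and condition number at most $\kappa\ge2$, the minimax risk is of order

$$
\min\Big\{p\log\kappa,\ \frac{p\log(p\kappa)}{n}\Big\}\quad(8\le n\le \surd p/30),\qquad\quad \frac{p\log p}{n}\quad(n\ge c\surd p),\tag{1}
$$

where $c$ is an absolute constant. One Bayesian model on decomposable graphs attains both rates, without knowledge of $\kappa$ or of planarity. The competitors are all procedures, including those that search over non-decomposable graphs. To our knowledge, neither the rate (1) in its dependence on $\kappa$ nor the optimality of decomposable models has been established before. For general graphs of bounded degree and bounded eigenvalues, we also find the cost of reporting a single decomposable model with small cliques. This cost can be substantial in three dimensions.

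The model is described in § 2, with a risk bound valid for every Gaussian truth. In § 3 we study approximation by decomposable models, and in § 4 we give the minimax results. Proofs are in the Appendix.

### 1·2. *Background on graphs*

Let $V=\{1,\ldots,p\}$, with $p\ge2$. We write $G$ for a general graph on $V$, $g$ for a decomposable one, and $\mathcal D_k$ for the set of decomposable graphs whose cliques have at most $k$ vertices.

A tree decomposition of $G$ is a tree whose nodes carry subsets of $V$, called bags. Every vertex and every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. A junction tree is an example. Conversely, making all bags complete gives a decomposable graph containing $G$, each of whose cliques is a bag. The width $w(G)$ is the least possible size of the largest bag, that is, the treewidth plus one. We define

$$e_k(G)=\text{the least number of edges whose deletion from $G$ leaves width at most $k$.}$$

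Two standard facts will be used (Robertson & Seymour, 1986; Harvey & Wood, 2017).

*Fact* 1. Given nonnegative weights on the vertices or on the edges of $G$, there is a set $S$ of at most $w(G)$ vertices such that each component of $G-S$, with its incident edges, carries at most half of the weight.

*Fact* 2. Say that $S$ halves $W\subseteq V$ if each component of $G-S$ contains at most half of $W$. If every $W$ is halved by a set of at most $t$ vertices, where $t\ge1$, then $w(G)\le5t$.

A graph $H$ is a minor of $G$ if its vertices can be represented by disjoint connected subsets of $V$, called branch sets, so that adjacent vertices have branch sets joined by an edge. Let $\nu_m(G)$ be the largest number of vertex-disjoint subgraphs of $G$ that each have the $m\times m$ lattice as a minor. Clearly $\nu_m(G)\le p/m^2$.

### 1·3. *Loss functions and minimax risks*

Observations are independent $N_p(0,\Sigma_0)$ vectors, and $f_\Sigma$ denotes the $N_p(0,\Sigma)$ density. A positive definite $\Sigma$ is Markov with respect to $G$ if the off-diagonal elements of $K=\Sigma^{-1}$ vanish outside the edges of $G$. Its condition number, $\operatorname{cond}(\Sigma)$, is the ratio of its extreme eigenvalues.

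A predictive density $f$ incurs the Kullback–Leibler loss $\mathrm{KL}(\Sigma_0,f)=\int f_{\Sigma_0}\log(f_{\Sigma_0}/f)$, written $\mathrm{KL}(\Sigma_0,\Sigma)$ when $f=f_\Sigma$. An estimate $\Sigma$ incurs the Bhattacharyya loss

$$
D(\Sigma_0,\Sigma)=-\log\int(f_{\Sigma_0}f_\Sigma)^{1/2}=\tfrac12\log\det\Big(\frac{\Sigma_0+\Sigma}2\Big)-\tfrac14\log\det(\Sigma_0\Sigma).
$$

This loss is unchanged by a linear change of variables or by inverting both arguments. It is additive over independent blocks, cannot increase on passing to principal submatrices, and satisfies $D\le\mathrm{KL}/2$. Moreover $D^{1/2}$ is a metric (Sra, 2016), so that

$$D(\Sigma_1,\Sigma_3)\le2D(\Sigma_1,\Sigma_2)+2D(\Sigma_2,\Sigma_3).\tag{2}$$

For a set $\mathcal M$ of covariance matrices, the minimax risks from $n$ observations are

$$
R^{\rm est}_n(\mathcal M)=\inf_{\hat\Sigma}\sup_{\Sigma_0\in\mathcal M}E\,D(\Sigma_0,\hat\Sigma),\qquad
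R^{\rm pred}_n(\mathcal M)=\inf_{\hat f}\sup_{\Sigma_0\in\mathcal M}E\,\mathrm{KL}(\Sigma_0,\hat f).
$$

The infima are over all procedures, possibly randomised, and $\hat f$ need not be Gaussian. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constant factors. Constants may depend on the fixed quantities $h$, $\Delta$, $\gamma$, $\theta$ and $q$ introduced below, and on nothing else.

## 2. The proposed model

### 2·1. *The prior distribution*

Suppose that there are $2N$ observations, with $N\ge4$. Let $\Phi$ be the sum-of-products matrix of the first $N$. For a decomposable graph $g$, let $s(g)$ be the sum of the sizes of its cliques, omitting isolated vertices. Let $d(g)$ be its number of parameters, that is, $p$ plus the number of edges. The remaining $N$ observations are analysed under the model

$$
X\mid\Sigma,g\sim N_p(0,\Sigma),\qquad \Sigma\mid g\sim\mathrm{HIW}_g(N,\Phi),\qquad \pi(g)\propto(4p)^{-s(g)}\quad(g\in\mathcal D_{N/4}).\tag{3}
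$$

We use the parameterisation of Dawid & Lauritzen (1993). Thus, for each complete set $A$, the matrix $\Sigma_A^{-1}$ is Wishart with $N+|A|-1$ degrees of freedom and scale matrix $\Phi_A^{-1}$. The blocks $\Phi_A$ are almost surely invertible, even when $\Phi$ is not.

As in Giudici & Green (1999), one matrix $\Phi$ serves for all graphs, so the priors are compatible. Taking it from a training sample follows the idea of partial Bayes factors (O'Hagan, 1995); Carvalho & Scott (2009) use a related fractional prior. The prior on $g$ is a clique–separator factorisation law in the sense of Green & Thomas (2018).

### 2·2. *Prediction and estimation*

For prediction, let $\hat f_i$ be the ordinary posterior predictive density under (3), after $i$ of the remaining observations. Set

$$\hat f=N^{-1}(\hat f_0+\cdots+\hat f_{N-1}).$$

This is a mixture of decomposable Gaussian densities.

For estimation, let $(\hat g,\hat\Sigma)$ be one draw from the tempered posterior, in which the likelihood of the remaining $N$ observations is raised to the power $\frac12$. This is a single decomposable model. Tempering halves the sample size and the sum-of-products matrix, so it preserves conjugacy and the local form of the Metropolis–Hastings ratio for a single-edge move.

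Let $\delta_g(\Sigma_0)$ be the minimum of $\mathrm{KL}(\Sigma_0,\Sigma)$ over all $\Sigma$ that are Markov with respect to $g$.

**Theorem 1.** *For every positive definite $\Sigma_0$, both $E\,\mathrm{KL}(\Sigma_0,\hat f)$ and $2E\,D(\Sigma_0,\hat\Sigma)$ are at most*

$$
\min_{g\in\mathcal D_{N/4}}\Big\{\delta_g(\Sigma_0)+\frac{7d(g)+2s(g)\log(4p)+2}{N}\Big\}.
$$

The proof uses known inequalities for averaged predictive densities (Barron, 1987; Yang & Barron, 1999) and for tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019). The training sample ensures that $d(g)$ is multiplied by a constant, with no logarithm of $N$ or of the condition number.

## 3. Approximation by decomposable models

### 3·1. *The approximation error*

We first relate the error of the best decomposable approximation to the combinatorial quantity $e_k(G)$.

**Theorem 2.** *Let $k$ be a positive integer.*

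(i) *For every graph $G$ there is a $g\in\mathcal D_{4k}$ such that, for all $\Sigma_0$ Markov with respect to $G$,*

$$\delta_g(\Sigma_0)\le3e_k(G)\log\operatorname{cond}(\Sigma_0).\tag{4}$$

(ii) *Let $G$ have adjacency matrix $A_G$ and degrees at most $\Delta$, where $\Delta\ge1$, and let $\Sigma_0^{-1}=I+A_G/(3\Delta)$. Every $\Sigma$ that is Markov with respect to a member of $\mathcal D_k$ satisfies*

$$D(\Sigma_0,\Sigma)\gtrsim e_{5(2\Delta+1)k}(G).$$

In (i), the graph $g$ does more than triangulate what is left after deleting edges. It also joins the ends of the deleted edges in groups, which confines the error to $O\{e_k(G)\}$ variables.

Jog & Loh (2015) bound the Kullback–Leibler divergence caused by a missing edge. Part (ii) shows that, for decomposable approximations with small cliques, such errors accumulate, even in the weaker loss $D$.

### 3·2. *Sparse approximations*

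To use Theorem 1 we must also control $s(g)$ and $d(g)$. This is possible when $G$ has small separators.

**Theorem 3.** *Fix $\gamma\ge1$ and $\frac12\le\theta<1$, and let $k$ be a positive integer. Suppose that $G$ has at most $\gamma p$ edges, that each subgraph with $t$ vertices has width at most $\gamma t^\theta$, and that $e_k(G)\le\gamma pk^{1-1/\theta}$. Then some $g\in\mathcal D_{6k}$ satisfies (4) for all $\Sigma_0$ Markov with respect to $G$, and has*

$$
s(g)\lesssim p,\qquad d(g)\lesssim\begin{cases}p\log p&(\theta=\frac12),\\ pk^{2-1/\theta}&(\theta>\frac12).\end{cases}
$$

The construction combines that of Theorem 2(i) with nested dissection (George, 1973; Lipton et al., 1979).

*Remark.* The case $\theta=\frac12$ explains why two dimensions are special. Reducing the cliques to size of order $n$ requires deleting about $p/n$ edges. The triangulation then introduces at most about $p\log p$ parameters, and estimating these costs no more than not knowing the graph.

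## 4. Statistical performance of decomposable models

### 4·1. *Two-dimensional graphs*

Fix integers $h\ge5$ and $\Delta\ge1$, and let $K_h$ be the complete graph on $h$ vertices. We consider classes $\mathcal G$ of graphs on $V$ of the following two types.

*Type* (a). All planar graphs, or all graphs without a $K_h$ minor. There is no bound on the degrees.

*Type* (b). All relabellings of one graph that has degrees between $1$ and $\Delta$, and that either has no $K_h$ minor or is a unit disc graph.

A unit disc graph joins those pairs of a set of points in the plane that lie within a fixed distance. Type (b) therefore includes square lattices with higher-order neighbourhoods, which need not be planar.

For $2\le\kappa\le\infty$, let $\mathcal M(\mathcal G,\kappa)$ consist of the matrices that are Markov with respect to some $G\in\mathcal G$ and have condition number at most $\kappa$. Put $\nu_m(\mathcal G)=\max_{G\in\mathcal G}\nu_m(G)$ and, with $0\times\infty=0$,

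$$
r_n=\min\Big\{p\log\kappa,\ \frac{p\log p}{n}+n\,\nu_{30n}(\mathcal G)\log\kappa\Big\}.
$$

**Theorem 4.** *Let $\mathcal G$ be of type* (a) *or* (b), *and let $\mathcal M=\mathcal M(\mathcal G,\kappa)$. There is a constant $c_1$, depending only on $h$ and $\Delta$, such that the following hold for all $p\ge2$, $n\ge1$ and $2\le\kappa\le\infty$.*

(i) *If $N\ge c_1n$, the procedures of § 2 satisfy*

$$\sup_{\Sigma_0\in\mathcal M}E\,\mathrm{KL}(\Sigma_0,\hat f)\lesssim r_n,\qquad\sup_{\Sigma_0\in\mathcal M}E\,D(\Sigma_0,\hat\Sigma)\lesssim r_n.$$

(ii) *The minimax risks satisfy $R_n^{\rm pred}(\mathcal M)\gtrsim r_n$ and $R_n^{\rm est}(\mathcal M)\gtrsim r_n$.*

The procedures depend on neither $\mathcal G$ nor $\kappa$, so they are optimal for all these classes simultaneously.

*Example* 1: *Planar graphs.* Here $\nu_m(\mathcal G)=\lfloor p/m^2\rfloor$, and Theorem 4 gives (1). For $8\le n<2\lceil c_1\rceil$, the upper bound comes directly from Theorem 1 with the empty graph.

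*Example* 2: *The square lattice.* For the relabellings of the $\surd p\times\surd p$ lattice, $\lfloor\surd p/m\rfloor^2\le\nu_m\le p/m^2$, so the rate is again (1). The lattice is thus as hard as the whole planar class.

*Remark.* In Theorem 4(i), the term $n\nu_{30n}\log\kappa$ arises as the bias of a decomposable approximation. Part (ii) shows that correctly specified models cannot avoid it. When $\kappa$ exceeds a fixed power of $p$, the proof shows that it is incurred even if the graph is known. By contrast, four observations suffice for the maximum likelihood estimate to exist on any planar graph (Gross & Sullivant, 2018), and the sample size needed to recover a sparse graph with strong edges does not depend on $\kappa$ (Misra et al., 2020).

### 4·2. *General graphs of bounded degree*

Now let $G$ be any graph with degrees between $1$ and $\Delta$. Let $\mathcal M_G$ consist of the matrices with eigenvalues in $[\frac12,2]$ that are Markov with respect to a relabelling of $G$. Define $R_{n,k}$ in the same way as $R_n^{\rm est}(\mathcal M_G)$, but allowing only estimates that are Markov with respect to some member of $\mathcal D_k$.

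**Theorem 5.** *Let $1\le n\le p$ and $a_n=p\min(1,n^{-1}\log p)$. For all positive integers $k$,*

$$
R^{\rm est}_n(\mathcal M_G)\asymp a_n,\qquad R_{n,4k}\lesssim a_n+e_k(G),\qquad R_{n,k}\gtrsim a_n+e_{5(2\Delta+1)k}(G).
$$

Thus, up to constant factors in the clique size, the restriction is harmless exactly when $e_k(G)\lesssim a_n$. The natural choice is $k=n$, since a decomposable model has a maximum likelihood estimate only if no clique is larger than the sample.

*Example* 3: *Lattices in dimension $q\ge3$.* Let $G$ be the $q$-dimensional cubic lattice with $p$ vertices. A cube of side $t$ has width at most $2t^{q-1}$, as is seen by taking pairs of consecutive slices as bags. Any set containing between a quarter and three quarters of the cube has at least $t^{q-1}$ boundary edges (Bollobás & Leader, 1991). By Fact 1, the width is therefore at least $t^{q-1}/(2q)$.

Cutting $G$ into cubes of width at most $k$ gives $e_k(G)\lesssim pk^{-1/(q-1)}$. Conversely, deleting an edge reduces the width by at most one, so every cube of width at least $2k$ must lose $k$ edges. Packing such cubes gives $e_k(G)\gtrsim pk^{-1/(q-1)}$, provided $k$ is at most a small multiple of $p^{1-1/q}$. Hence, for $n\ge8$ and at most a small multiple of $p^{1-1/q}$,

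$$R_{n,n}\asymp a_n+pn^{-1/(q-1)}.$$

Subgraphs with $t$ vertices have width $O(t^{1-1/q})$, by the separator theorem of Miller et al. (1997). Theorems 1 and 3, with $\theta=1-1/q$, $N=\lfloor n/2\rfloor$ and $k=\lfloor N/24\rfloor$, then show that $\hat\Sigma$ attains this rate; when $N<24$ or $n<\log p$, use the empty graph instead. At the upper end of the range of $n$, the rate exceeds the unrestricted minimax risk by a factor of order $p^{1-2/q}/\log p$.

*Remark.* Our results concern risk, and make no claim about the mixing time of a sampler. We have not proved Theorem 4 for a draw from the untempered posterior. The lower bound on $R_{n,k}$ applies to estimates that lie in one decomposable model, and not to averages over models.

## Appendix

### *Proof of Theorem* 1

Fix $g\in\mathcal D_{N/4}$, and write $\Pi_g=\mathrm{HIW}_g(N,\Phi)$. We first show that

$$E\int\mathrm{KL}(\Sigma_0,\Sigma)\,\Pi_g(d\Sigma)\le\delta_g(\Sigma_0)+7d(g)/N.\tag{A1}$$

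Number the vertices so that the set $A=A(v)$ of earlier neighbours of each $v$ is complete. A density that is Markov with respect to $g$ is the product of the regressions of $X_v$ on $X_A$. For a given $v$, let $(\beta,\sigma^2)$ and $(\beta_0,\sigma_0^2)$ be the coefficients and residual variances under $\Sigma$ and $\Sigma_0$, and put $T=\sigma_0^2/\sigma^2$. Then

$$
\mathrm{KL}(\Sigma_0,\Sigma)=\delta_g(\Sigma_0)+\tfrac12\sum_v\big\{T-1-\log T+(\beta-\beta_0)'\Sigma_{0,A}(\beta-\beta_0)/\sigma^2\big\}.
$$

Let $a=|A|$, so that $a+1\le N/4$ and $N-a-2\ge N/2$. Let $\hat\beta$ and $Q$ be the least squares estimate and residual sum of squares from the training sample. Under $\Pi_g$,

$$Q/\sigma^2\sim\chi^2_{N+a},\qquad\beta\mid\sigma^2\sim N(\hat\beta,\sigma^2\Phi_A^{-1}).$$

Under sampling, $Q/\sigma_0^2\sim\chi^2_{N-a}$ independently of $(\hat\beta,\Phi_A)$, while $\hat\beta\mid\Phi_A\sim N(\beta_0,\sigma_0^2\Phi_A^{-1})$ and $E\Phi_A^{-1}=\Sigma_{0,A}^{-1}/(N-a-1)$. These statements do not require $\Sigma_0$ to be Markov with respect to $g$. They give

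$$
ET=\frac{N+a}{N-a-2}\le1+\frac{4(a+1)}N\le2,\qquad ET^{-1}=\frac{N-a}{N+a-2}\le1+\frac4N.
$$

Hence $E(T-1-\log T)\le E(T+T^{-1}-2)\le8(a+1)/N$. The quadratic term has mean $(ET+1)a/(N-a-1)\le6a/N$. Since $\sum_v(a+1)=d(g)$, (A1) follows.

A graph with $s(g)=s$ is determined by a list of $s$ vertices with the ends of cliques marked. There are thus at most $(2p)^s$ such graphs, and so $\pi(g)\ge\frac12(4p)^{-s(g)}$.

Let $\Pi=\sum_g\pi(g)\Pi_g$. Let $L(\Sigma)$ be the likelihood ratio of $\Sigma$ to $\Sigma_0$ on the second half of the data, and put $Z_t=\int L^t\,d\Pi$. Retaining one term of $\Pi$ and applying Jensen's inequality gives

$$E(-\log Z_t)\le-\log\pi(g)+tN\,E\int\mathrm{KL}(\Sigma_0,\Sigma)\,\Pi_g(d\Sigma).\tag{A2}$$

By convexity and the chain rule,

$$N\,E\,\mathrm{KL}(\Sigma_0,\hat f)\le\sum_{i=0}^{N-1}E\,\mathrm{KL}(\Sigma_0,\hat f_i)=E(-\log Z_1).$$

Jensen's inequality under the tempered posterior gives

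$$N\,E\,D(\Sigma_0,\hat\Sigma)\le E\log\int L^{1/2}e^{ND(\Sigma_0,\Sigma)}\,d\Pi+E(-\log Z_{1/2})\le E(-\log Z_{1/2}),\tag{A3}$$

because $EL(\Sigma)^{1/2}=e^{-ND(\Sigma_0,\Sigma)}$ and $\Pi$ is independent of the second half. Substituting (A2) and (A1) proves both bounds. ∎

### *Proof of Theorem* 2

(i) Delete $e=e_k(G)$ edges to leave a graph $H$ of width at most $k$. Let $Z$ be the set of ends of the deleted edges, so that $|Z|\le2e$. Take a rooted tree decomposition of $H$ with bags of size at most $k$. By duplicating bags, arrange that each node has at most two children. Assign each vertex of $Z$ to one node whose bag contains it.

We use a marking device from the theory of protrusion decompositions; see Fomin, Lokshtanov, Misra & Saurabh (2012). Working upwards, mark a node if its subtree holds at least $k$ assigned vertices not accounted for by earlier marks. This produces at most $|Z|/k$ marks. Then mark all lowest common ancestors of marked nodes, giving at most $2|Z|/k$ marks in total.

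Each component $\tau$ of the unmarked nodes holds fewer than $k$ assigned vertices. It has at most two marked neighbours, since two marked neighbours below it would have their lowest common ancestor in $\tau$. Let $B_\tau$ consist of the vertices assigned to $\tau$ and the bags of its marked neighbours. Let $Y$ be the union of $Z$ and all marked bags. As each node has at most three neighbours,

$$|B_\tau|\le3k,\qquad\sum_\tau|B_\tau|\le7|Z|\le14e,\qquad|Y|\le3|Z|\le6e.\tag{A4}$$

By the subtree property, a vertex of $Y$ occurring in a bag of $\tau$ belongs to $B_\tau$. A vertex outside $Y$ occurs in just one component. Let $I_\tau$ be the set of vertices outside $Y$ that occur in $\tau$. No deleted edge meets $I_\tau$, so all its neighbours in $G$ lie in $I_\tau\cup B_\tau$. Writing $f=f_{\Sigma_0}$, we obtain

$$f(x)=f(x_Y)\prod_\tau f(x_{I_\tau}\mid x_{B_\tau}).$$

Replace $f(x_Y)$ by $\prod_{y\in Y}f(x_y)$. The logarithm of each conditional density contains only squares, products along edges of $H$, and products within $B_\tau$. The new Gaussian density is therefore Markov with respect to any graph $g$ that contains $H$ and in which every $B_\tau$ is complete. For any such decomposable $g$,

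$$
\delta_g(\Sigma_0)\le\tfrac12\log\frac{\prod_{y\in Y}\Sigma_{0,yy}}{\det\Sigma_{0,Y}}\le\tfrac12|Y|\log\operatorname{cond}(\Sigma_0)\le3e\log\operatorname{cond}(\Sigma_0).\tag{A5}
$$

Adding $B_\tau$ to every bag of $\tau$ preserves the subtree property, and gives such a graph in $\mathcal D_{4k}$.

(ii) Let $\Sigma$ be Markov with respect to $g\in\mathcal D_k$, and put $t=(2\Delta+1)k$. We refine a collection of disjoint parts, starting from the single part $V$.

Suppose that a part $A$ has $w(G_A)>5t$. By Fact 2, some $W\subseteq A$ is not halved in $G_A$ by any set of at most $t$ vertices. By Fact 1, $W$ is halved in $g_A$ by a set $S$ with $|S|\le k$. More than $2\Delta k$ edges of $G$ must join different components of $g_A-S$, since otherwise adding one end of each to $S$ would halve $W$ in $G_A$. Call these edges cut, discard $S$, and replace $A$ by those components. Repeat until every part has width at most $5t$ in $G$.

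Let $x$ be the total number of cut edges. At most $x/(2\Delta)$ vertices have been discarded, and they meet at most $x/2$ edges. Therefore $e_{5t}(G)\le3x/2$, and at least $x/2$ edges of $G$ join different final parts. No edge of $g$ does so.

Give each part a sign, so that at least $x/4$ of these edges join opposite signs; random signs achieve this on average. From these edges, greedily select an induced matching of $G$ with $j\ge x/(8\Delta^2)$ edges. Let $U$ be its vertex set, and let $J$ be the diagonal matrix of signs on $U$.

With $K_0=\Sigma_0^{-1}$ and $K=\Sigma^{-1}$, we have $JK_UJ=K_U$. On the other hand, $K_{0,U}$ consists of $j$ blocks of size two with off-diagonal element $\rho=1/(3\Delta)$, and $J$ reverses the sign of that element. By invariance and (2),

$$
D(\Sigma_0,\Sigma)\ge D(K_{0,U},K_U)\ge\tfrac14D(K_{0,U},JK_{0,U}J)=-\tfrac j8\log(1-\rho^2)\gtrsim e_{5t}(G).\qquad∎
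$$

### *Proof of Theorem* 3

Keep the notation of the proof of Theorem 2(i). Contract each component $\tau$ to a single node with bag $B_\tau$. These bags and the marked bags, which together we call the core, form a tree decomposition of $H_Y$. It remains to cover the sets $F_\tau$ of edges of $H$ that meet $I_\tau$. Isolated vertices outside $Y$ receive bags of their own.

A piece is a pair $(F,B)$, where $F$ is a nonempty set of edges of $H$ and $B$ is a subset of the set $V(F)$ of their ends. The initial pieces are $(F_\tau,B_\tau\cap V(F_\tau))$, for nonempty $F_\tau$.

To process a piece, apply Fact 1 twice to the graph $(V(F),F)$. This gives a set $S$, of size at most twice the width of that graph, such that each remaining component meets at most half of $F$ and contains at most half of $B$. Create the bag $B\cup S$.

Merge the components into groups for as long as both bounds of one half can be maintained. At most seven groups remain. Indeed, for any two remaining groups the fractions of $F$ and of $B$ that they hold sum to more than $\frac12$, and the total of all the fractions is at most 2. Each group gives a child piece $(F',B')$, where $F'$ consists of the edges of $F$ meeting the group and $B'=(B\cup S)\cap V(F')$. Then

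$$|F'|\le|F|/2,\qquad|B'|\le|B|/2+2k,\qquad\sum_{\rm children}|B'|\le|B|+7|S|.\tag{A6}$$

Attach each new bag to the bag of its parent piece, or to $B_\tau$ for an initial piece. The vertex sets of different children meet only within $S$, and each meets the parent bag exactly in its own $B'$. By induction we obtain a tree decomposition of $H$. By (A4) and (A6), $|B|\le4k$ throughout, so all bags have at most $6k$ vertices. Completing them gives a graph $g\in\mathcal D_{6k}$ to which (A5) applies.

To bound the size of $g$, say that a piece has level $j$ if $2^j\le|F|<2^{j+1}$, and put $u_j=\min(k,2^{j\theta})$. Levels strictly decrease from parent to child. Pieces of level $j$ therefore have disjoint edge sets, and number at most $\gamma p2^{-j}$. Each has $|S|\lesssim u_j$. We claim that

$$\sum_{\text{level }j}|B\cup S|\lesssim p2^{-j}u_j.\tag{A7}$$

If $k\le2^{j\theta}$, this follows from $|B\cup S|\le6k$. Otherwise $e\le\gamma pk^{1-1/\theta}\le\gamma p2^{j(\theta-1)}$. Applying the last inequality of (A6) to all pieces of level greater than $j$, and using (A4), gives

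$$\sum_{\text{level }j}|B|\le14e+7\sum_{i>j}\ \sum_{\text{level }i}|S|\lesssim p2^{j(\theta-1)}.$$

This proves (A7).

The core bags have total size $O(e)$ and contain $O(ke)$ pairs of vertices. Summing (A7) over $j$ gives $s(g)\lesssim p$. Any pair in $B\cup S$ that is not already in the parent bag has an end in $S$. Hence

$$d(g)\lesssim p+ke+\sum_jp2^{-j}u_j^2.$$

If $\theta=\frac12$, there are $O(\log p)$ terms, each $O(p)$. If $\theta>\frac12$, then $ke\le\gamma pk^{2-1/\theta}$, and the terms of the sum decay geometrically on both sides of $2^j=k^{1/\theta}$. The total is then $O(pk^{2-1/\theta})$. ∎

### *Proof of Theorem* 4(i)

We use three published results.

First, a graph without a $K_h$ minor has $O(p)$ edges (Mader, 1967).

Secondly, there is an integer $\gamma_0$ such that, for graphs $H$ without a $K_h$ minor and for unit disc graphs $H$ with degrees at most $\Delta$,

$$H\text{ has no }t\times t\text{ lattice minor}\ \Longrightarrow\ w(H)\le\gamma_0t.\tag{A8}$$

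See Demaine & Hajiaghayi (2008) and Fomin, Lokshtanov & Saurabh (2012). Both classes are closed under taking induced subgraphs, so every subgraph with $t$ vertices has width at most $2\gamma_0\surd t$.

Thirdly, for each $m\ge1$, the edges of a graph without a $K_h$ minor can be partitioned into $m+1$ sets, such that deleting any one set leaves width $O(m)$ (Demaine et al., 2005).

**Lemma 1.** *There is an integer $c_2$, depending only on $h$ and $\Delta$, such that $e_{c_2m}(G)\lesssim m\,\nu_m(\mathcal G)$ for all $G\in\mathcal G$ and $m\ge2$.*

*Proof.* For type (a), $\nu_m(\mathcal G)=\lfloor p/m^2\rfloor$. If $p<m^2$, then $w(G)\le\gamma_0m$ by (A8), and no deletion is needed. Otherwise, deleting the smallest of the $m+1$ sets removes $O(p/m)$ edges, and $p/m\le2m\nu_m(\mathcal G)$.

For type (b) we follow the recursion of Fomin et al. (2011), keeping track of the dependence on $m$. Write $\nu(A)=\nu_m(G_A)$, and suppose that $\nu(A)\ge1$. A lattice of side $m\{\lfloor\nu(A)^{1/2}\rfloor+1\}$ contains more than $\nu(A)$ disjoint lattices of side $m$. By (A8), $G_A$ has a tree decomposition with bags of size at most $2\gamma_0m\,\nu(A)^{1/2}$.

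The removal of some bag leaves only components $A'$ with $\nu(A')\le\nu(A)/2$. Otherwise, let each node point towards the branch containing an offending component. Two adjacent nodes would point at each other, and their offending components would be disjoint, contradicting the definition of $\nu(A)$.

Starting from $A=V$, remove such a bag and repeat on every component with $\nu\ge1$. The sets treated that have $2^j\le\nu(A)<2^{j+1}$ are disjoint, so there are at most $2^{-j}\nu(V)$ of them. The number of vertices removed is thus at most

$$\sum_{j\ge0}2^{-j}\nu(V)\,2\gamma_0m\,2^{(j+1)/2}\lesssim m\nu(V).$$

Every remaining component has width at most $\gamma_0m$, by (A8). Deleting the edges at the removed vertices, at most $\Delta$ for each, completes the proof. ∎

Put $m=30n$ and $k=c_2m$, and choose $c_1$ so that $N\ge24k$. By Lemma 1,

$$e_k(G)\lesssim n\,\nu_{30n}(\mathcal G)\lesssim p/k.$$

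Theorem 3 therefore applies with $\theta=\frac12$, and yields a graph in $\mathcal D_{N/4}$. For this graph the bound in Theorem 1 is $O\{n\nu_{30n}(\mathcal G)\log\kappa+n^{-1}p\log p\}$. If $\nu_{30n}(\mathcal G)=0$ the approximation error is zero, whatever the value of $\kappa$.

The empty graph has $\delta_g\le\frac12p\log\kappa$, $d(g)=p$ and $s(g)=0$, and gives the alternative bound $O(p\log\kappa)$. ∎

### *Proof of Theorem* 4(ii)

For a compactly supported prior $\mu$ on $\mathcal M$, let $b(\mu)$ be the Bayes risk under loss $D$ from $2n$ observations.

**Lemma 2.** *Both $R_n^{\rm est}(\mathcal M)$ and $R_n^{\rm pred}(\mathcal M)$ are at least $b(\mu)$.*

*Proof.* The first claim is immediate. For the second, let $\Sigma\sim\mu$. The Bayes predictive risk from $i$ observations is the conditional mutual information between $\Sigma$ and observation $i+1$, given the first $i$. For $i\ge n$ it is at most $R_n^{\rm pred}$, since observations may be ignored. Thus, given the first $n$ observations, the information about $\Sigma$ in the next $n$ is at most $nR^{\rm pred}_n$.

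Condition on the first $n$ observations, and let $\mu'$ be the posterior. Let $y$ denote the next $n$, with joint density $f_\Sigma(y)$ and marginal density $\bar f(y)$. Draw $\Sigma^*$ from the posterior given all $2n$ observations. The triple $(\Sigma,\Sigma^*,y)$ has law

$$\mu'(d\Sigma)\,\mu'(d\Sigma^*)\,\frac{f_\Sigma(y)f_{\Sigma^*}(y)}{\bar f(y)}\,dy.$$

Under this law, $e^{nD(\Sigma,\Sigma^*)}\bar f(y)\{f_\Sigma(y)f_{\Sigma^*}(y)\}^{-1/2}$ has mean one. Jensen's inequality and symmetry give

$$nE\,D(\Sigma,\Sigma^*)\le E\log\{f_\Sigma(y)/\bar f(y)\}.$$

After averaging over the first $n$ observations, the right-hand side is the information bounded above. The left-hand side is at least $nb(\mu)$. ∎

Both parts of the lower bound use the same family. For an $r\times r$ orthogonal matrix $O$ and $0<\rho<1$, put

$$
\Psi(O)=\begin{pmatrix}I&\rho O'\\ \rho O&I\end{pmatrix},\qquad\lambda=\frac{1+\rho}{1-\rho},\qquad\eta=-\log(1-\rho^2)=\log\frac{(\lambda+1)^2}{4\lambda}.
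$$

The eigenvalues of $\Psi(O)$ are $1\pm\rho$, its condition number is $\lambda$, and its inverse is $\Psi(-O)/(1-\rho^2)$. If $O^*$ is also orthogonal and $W=(O-O^*)/2$, the eigenvalues of $W'W$ lie in $[0,1]$. Direct calculation and concavity of the logarithm give

$$
D\{\Psi(O),\Psi(O^*)\}=\tfrac12\log\det\Big(I+\frac{\rho^2}{1-\rho^2}W'W\Big)\ge\frac\eta8\|O-O^*\|_F^2,\tag{A9}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

*The cost of not knowing the graph.* Some member of $\mathcal G$ has a matching with $r\gtrsim p$ edges. Let $O$ be a uniformly distributed $r\times r$ permutation matrix, and let $\mu$ be the law of $\operatorname{diag}\{\Psi(O),I\}$, with

$$\eta=\min\Big\{\log\frac{(\kappa+1)^2}{4\kappa},\ \frac{\log r}{16n}\Big\}.$$

The first term is read as infinite if $\kappa=\infty$. Since $\mathcal G$ is closed under relabelling, $\mu$ is supported on $\mathcal M$.

Given any estimate, let $\hat O$ index the nearest member of this finite family. By (2) and (A9), the loss of the estimate is at least $\eta/16$ times the number of positions at which the two permutations differ.

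The information about $O$ in $2n$ observations is at most $2n\,\mathrm{KL}\{\Psi(O),I\}=nr\eta$. A uniform permutation agrees with a fixed one in at least $j=\lceil r/2\rceil$ positions with probability at most $1/j!$. By Fano's inequality, $\hat O$ achieves such agreement with probability at most $(nr\eta+\log2)/\log j!$. This is at most $\frac12$ once $r$ exceeds an absolute constant, and then $b(\mu)\ge r\eta/64$. As $\log\{(\kappa+1)^2/(4\kappa)\}\gtrsim\log\kappa$ for $\kappa\ge2$,

$$b(\mu)\gtrsim\min(p\log\kappa,\ n^{-1}p\log p).\tag{A10}$$

For bounded $p$, take instead the uniform prior on $I$ and $\operatorname{diag}(1+n^{-1/2},1,\ldots,1)$. The loss between these matrices is of order $1/n$, so the affinity of the two sampling distributions is bounded below. The two-point bound and (2) give $b(\mu)\gtrsim1/n$, and (A10) again holds.

*The cost of ill-conditioning.* We show that a lattice minor can imitate the complete bipartite model $\Psi(O)$, at a polynomial cost in the condition number. Passing to minors by means of large weights goes back to Colin de Verdière (1998). Crossing two wires by addition and subtraction is a classical device for planar circuits. Kelner et al. (2021) use related Gaussian constructions on grid minors to obtain lower bounds for the preconditioned lasso.

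For $O=(O_1,\ldots,O_\nu)$, write $\Sigma^\circ(O)=\operatorname{diag}\{\Psi(O_1),\ldots,\Psi(O_\nu),I\}$, of order $p$. Let $\|\cdot\|$ be the operator norm.

**Lemma 3.** *There is an absolute constant $c_3$ with the following property. If $\nu_{6r+3}(G)\ge\nu\ge1$ and $\lambda>1$, there are an invertible matrix $T$, not depending on $O$, and matrices $\Sigma(O)$, continuous in $O$ and Markov with respect to $G$, such that*

$$\operatorname{cond}\{\Sigma(O)\}\le(p\lambda)^{c_3},\qquad\|\{T\Sigma(O)T'\}^{-1}-\Sigma^\circ(O)^{-1}\|\le p^{-3}.$$

*Proof.* We first construct an auxiliary graph $\Gamma$. For $1\le i,j\le r$, place a variable $c_{ij}$ at the point $(2i,2j)$. Its western, eastern, southern and northern neighbours in the integer lattice carry variables $a_{ij}$, $a_{i+1,j}$, $b_{ij}$ and $b_{i,j+1}$. Define the residuals

$$c_{ij}-a_{ij}-b_{ij},\qquad a_{i+1,j}-c_{ij}+b_{ij},\qquad b_{i,j+1}-c_{ij}+a_{ij},\tag{A11}$$

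and join two variables in $\Gamma$ if they occur in a common residual. Call the $a_{1j}$ and $b_{i1}$ the inputs.

The first two residuals sum to $a_{i+1,j}-a_{ij}$, and the first and third sum to $b_{i,j+1}-b_{ij}$. The $2r$ inputs and $3r^2$ residuals therefore form a linear coordinate system, with bounded coefficients in both directions. When all residuals vanish, $a_{ij}b_{ij}=a_{1j}b_{i1}$.

The graph $\Gamma$ lies in a lattice of side $2r+1$ with at most one diagonal added to each unit square. It is therefore a minor of the lattice of side $6r+3$. To see this, represent each vertex by a $3\times3$ block. For each diagonal, consider the four corner cells that meet at the centre of its square. Transfer to one end of the diagonal the corner cell of a block that is not an end. This creates the required adjacency. Every block keeps its central cross, and so remains connected and adjacent to its lattice neighbours.

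Hence $G$ contains branch sets for $\nu$ disjoint copies of $\Gamma$. Choose a rooted spanning tree in each branch set. For $x\in\mathbb R^V$, identify the variables of the copies of $\Gamma$ with the values of $x$ at the roots. Let $y$ collect the inputs and $z$ the residuals. Let $u$ collect the differences of $x$ along tree edges, together with its values outside the branch sets. Then $(y,z,u)$ is a coordinate system for $x$. The transformation and its inverse have norms bounded by a fixed power of $p$.

Let $Q_0(y)$ be the quadratic form with matrix $\operatorname{diag}\{\Psi(O_1)^{-1},\ldots,\Psi(O_\nu)^{-1}\}$. It contains only squares and products $a_{1j}b_{i1}$ within a copy. Replace each such product by $a_{ij}b_{ij}$, and add $t^2|z|^2$, where $t\ge1$. The resulting form $Q_1$ contains only squares and products along edges of the copies of $\Gamma$.

Next replace each product in $Q_1$ by $x_vx_w$, where $(v,w)$ is a fixed edge of $G$ joining the two branch sets, and add $t^6|u|^2$. The resulting form $Q_2$ contains only squares and products along edges of $G$. The first replacement has no effect when $z=0$, and the second has none when $u=0$. Therefore

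$$Q_2=Q_0(y)+t^2|z|^2+t^6|u|^2+E_1+E_2.$$

Every term of $E_1$ contains a coordinate of $z$, and every term of $E_2$ contains a coordinate of $u$. Their coefficients are bounded by $(p\lambda)^c$ and $t^2(p\lambda)^c$ respectively, for an absolute constant $c$.

Set $Tx=(y,tz,t^3u)$. In these coordinates, the matrix of $Q_2$ differs from $\Sigma^\circ(O)^{-1}$ by at most $2p(p\lambda)^c/t$ in norm. This is at most $p^{-3}$ if $t=(p\lambda)^{c+5}$. The eigenvalues of $\Sigma^\circ(O)^{-1}$ lie in $[\frac12,\lambda]$. Thus $Q_2$ is positive definite, and its condition number in the original coordinates is at most a fixed power of $p\lambda$. Take $\Sigma(O)$ to be the inverse of its matrix. ∎

Now choose $G\in\mathcal G$ with $\nu_{30n}(G)=\nu=\nu_{30n}(\mathcal G)$. If $\nu=0$ or $\kappa<p^{10c_3}$, then $n\nu\log\kappa\lesssim n^{-1}p\log p$, and (A10) with Lemma 2 already proves the theorem.

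Otherwise $p\ge900n^2$. Suppose first that $\kappa$ is finite. Apply Lemma 3 with $r=4n$ and $\lambda=\kappa^{1/c_3}/p\ge p^9$. Then $\Sigma(O)\in\mathcal M$, $\eta\ge16$ and $\eta\gtrsim\log\kappa$. Let the $O_i$ be independent and uniform on the orthogonal group, and let $\mu$ be the law of $\Sigma(O)$. Since $D$ is invariant, we may work in the coordinates $Tx$.

Consider first $2n$ observations from $\Sigma^\circ(O)$. In block $i$ they form two $4n\times2n$ matrices,

$$U_i,\qquad\rho O_iU_i+(1-\rho^2)^{1/2}W_i,$$

where $U_i$ and $W_i$ have independent standard normal entries. Let $J_i$ be the reflection that fixes the column space of $U_i$ and negates its orthogonal complement, and put $O_i^*=O_iJ_i$. Given $U_i$, the matrix $O^*_i$ is uniform, and $O_i^*U_i=O_iU_i$. Hence $O^*$ has the same joint law with the data as $O$ does.

Almost surely $\|O_i-O_i^*\|_F^2=8n$, so (A9) gives $D\{\Sigma^\circ(O),\Sigma^\circ(O^*)\}\ge n\nu\eta$. By (2), any estimate $\tilde\Sigma$ has loss at least $n\nu\eta/4$ against one of these two matrices. By symmetry,

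$$\operatorname{pr}\big[D\{\Sigma^\circ(O),\tilde\Sigma\}\ge n\nu\eta/4\big]\ge\tfrac12.\tag{A12}$$

By Lemma 3, the eigenvalues of $\Sigma^\circ(O)\{T\Sigma(O)T'\}^{-1}$ are within $2p^{-3}$ of one. The Kullback–Leibler divergence between the two models is thus at most $4p^{-5}$ per observation. By Pinsker's inequality, their laws for $2n$ observations differ by less than $\frac14$ in total variation. The event in (A12) therefore has probability at least $\frac14$ under the true model. On that event, (2) gives

$$D\{T\Sigma(O)T',\tilde\Sigma\}\ge n\nu\eta/8-1\ge n\nu\eta/16.$$

Hence $b(\mu)\gtrsim n\nu\log\kappa$. Together with (A10) and Lemma 2, this proves the theorem for finite $\kappa$. The case $\kappa=\infty$ follows by letting $\kappa$ increase. ∎

### *Proof of Theorem* 5

The priors used for (A10) require only a matching with $\gtrsim p$ edges, and for $\kappa=2$ they are supported on $\mathcal M_G$. Hence $R^{\rm est}_n(\mathcal M_G)\gtrsim a_n$. The matrix in Theorem 2(ii) also belongs to $\mathcal M_G$, which gives the lower bound on $R_{n,k}$.

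For the upper bounds, round every element of the inverse of each member of $\mathcal M_G$ to the nearest multiple of $1/(8p)$. The error has Frobenius norm at most $\frac1{16}$. Each rounded matrix is therefore positive definite, and defines a distribution within bounded Kullback–Leibler divergence of the original. It has at most $(\Delta+1)p$ nonzero elements, so there are $\exp\{O(p\log p)\}$ rounded matrices.

Apply (A2) and (A3) with $n$ observations and the uniform prior on this finite set, retaining one point mass in (A2). The resulting risk is $O(n^{-1}p\log p+1)$. The constant estimate $I$ has risk $O(p)$. Since $n\le p$, we have $a_n\gtrsim1$, and so one of these two estimators, $\tilde\Sigma$ say, has risk $O(a_n)$.

Finally, replace $\tilde\Sigma$ by a matrix that minimises $D(\tilde\Sigma,\cdot)$, to within one, among those that are Markov with respect to a member of $\mathcal D_{4k}$. By Theorem 2(i), this set contains a matrix whose loss against $\Sigma_0$ is $O\{e_k(G)\}$. Two applications of (2) give $R_{n,4k}\lesssim a_n+e_k(G)$. ∎

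## References

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, Ed. T. M. Cover and B. Gopinath, pp. 85–91. New York: Springer.

Bhattacharya, A., Pati, D. & Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47**, 39–66.

Bollobás, B. & Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* **11**, 299–314.

Cai, T. T., Liu, W. & Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–88.

Carvalho, C. M. & Scott, J. G. (2009). Objective Bayesian model selection in Gaussian graphical models. *Biometrika* **96**, 497–512.

Colin de Verdière, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory* B **74**, 121–46.

Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–317.

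Demaine, E. D. & Hajiaghayi, M. (2008). Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica* **28**, 19–36.

Demaine, E. D., Hajiaghayi, M. & Kawarabayashi, K. (2005). Algorithmic graph minor theory: decomposition, approximation, and coloring. In *Proc. 46th IEEE Symp. Found. Comp. Sci.*, pp. 637–46.

Devroye, L., Mehrabian, A. & Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.* **14**, 2338–61.

Fitch, A. M., Jones, M. B. & Massam, H. (2014). The performance of covariance selection methods that consider decomposable models only. *Bayesian Anal.* **9**, 659–84.

Fomin, F. V., Lokshtanov, D., Misra, N. & Saurabh, S. (2012). Planar F-deletion: approximation, kernelization and optimal FPT algorithms. In *Proc. 53rd IEEE Symp. Found. Comp. Sci.*, pp. 470–9.

Fomin, F. V., Lokshtanov, D. & Saurabh, S. (2012). Bidimensionality and geometric graphs. In *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms*, pp. 1563–75.

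Fomin, F. V., Saurabh, S. & Thilikos, D. M. (2011). Strengthening Erdős–Pósa property for minor-closed graph classes. *J. Graph Theory* **66**, 235–40.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* **10**, 345–63.

Giudici, P. & Green, P. J. (1999). Decomposable graphical Gaussian model determination. *Biometrika* **86**, 785–801.

Green, P. J. & Thomas, A. (2018). A structural Markov property for decomposable graph laws that allows control of clique intersections. *Biometrika* **105**, 19–29.

Gross, E. & Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* **24**, 386–407.

Harvey, D. J. & Wood, D. R. (2017). Parameters tied to treewidth. *J. Graph Theory* **84**, 364–85.

Jog, V. & Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

Kelner, J., Koehler, F., Meka, R. & Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

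Lee, K. & Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. *Electron. J. Statist.* **15**, 1549–82.

Lipton, R. J., Rose, D. J. & Tarjan, R. E. (1979). Generalized nested dissection. *SIAM J. Numer. Anal.* **16**, 346–58.

Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* **174**, 265–8.

Miller, G. L., Teng, S.-H., Thurston, W. & Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. Assoc. Comp. Mach.* **44**, 1–29.

Misra, S., Vuffray, M. & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proc. 33rd Conf. Learning Theory*. arXiv:1703.04886.

Niu, Y., Pati, D. & Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. *Bernoulli* **27**, 637–72.

O'Hagan, A. (1995). Fractional Bayes factors for model comparison (with Discussion). *J. R. Statist. Soc.* B **57**, 99–138.

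Robertson, N. & Seymour, P. D. (1986). Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms* **7**, 309–22.

Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Am. Math. Soc.* **144**, 2787–97.

Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–99.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–210.
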